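\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm I}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\Rshr}{R_{\mathrm{shr}}}
\newcommand{\Ralg}{R_{\mathrm{alg}}}
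\newcommand{\cL}{\kappa_{\mathrm L}}
\newcommand{\cR}{\kappa_{\mathrm R}}
\newcommand{\calA}{\mathcal A}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calK}{\mathcal K}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calP}{\mathcal P}
\newcommand{\calT}{\mathcal T}
\newcommand{\calV}{\mathcal V}
\newcommand{\calW}{\mathcal W}
\newcommand{\calX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Mesoscopic spikes of distinct strengths]{Mesoscopic Spikes of Distinct Strengths:\\A Gap between Polynomial Time and Low Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60B20; Secondary 62H25, 68Q17}
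\keywords{Spiked models, growing rank, low-degree polynomials, singular-value shrinkage, subspace local laws}

\begin{document}

\begin{abstract}
An $n\times m$ matrix with $m\asymp n$ is observed as Gaussian noise plus a signal of growing rank $r$, whose factors have i.i.d.\ centered non-Gaussian entries. We compare two ways of estimating the signal: low-degree polynomials, which are widely used to predict what efficient algorithms can do, and efficient algorithms themselves.

Let $k\ge3$ be the order of the first nonzero cumulant of the factors beyond the variance. For subgaussian factors, strengths in a compact subset of $(0,\infty)$, and $n^{2/k+\eps}\le r=o(n)$, the best polynomial of degree $n^{\eps/20}$ has asymptotically the same mean squared error as optimal singular-value shrinkage. If the factors are bounded and symmetric, the strengths are uniformly supercritical with gaps of order at least $1/r$, and $r\le n^{1/2+1/k-\eps}$, a randomized polynomial-time algorithm attains an explicit, strictly smaller error. For small $\eps$ the two ranges overlap, whatever the value of $k$. For suitable sparse factors and nearly critical strengths, the relative error of the algorithm is arbitrarily close to $0$, while that of every polynomial of degree $n^{1/100}$ is at least a number arbitrarily close to $1$. The low-degree heuristic for estimation therefore fails in a standard spiked model with additive Gaussian noise.
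\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{The problem}
A data matrix is the sum of noise and a signal with many components, and we want the signal back. The standard method keeps the singular vectors of the data and shrinks the singular values. Now suppose we also know that the entries of each component are, say, $\pm1$. With one strong component it is easy to do better than shrinkage: compute the top singular vectors and clean their entries. Can an efficient algorithm keep this advantage when the number of components grows with the dimension?

We study the question in the model
\begin{equation}\label{eq:model}
 W=P+X\in\R^{n\times m},\qquad
 P=\frac1{\sqrt{nm}}\,U\Theta V^\top,\qquad
 \Theta=\diag(\theta_1,\ldots,\theta_r),
\end{equation}
where $X$ is Gaussian noise, $U$ and $V$ have i.i.d.\ entries, and $1\ll r\ll n$. Shmalo~\cite{Shm} recently determined the outliers and the outlier singular subspaces of such matrices at every rank $r=o(n)$. His description shows where the difficulty lies. When strengths are close, the singular vectors return the planted directions only up to an unknown rotation, and a generic mixture of many independent coordinates looks Gaussian. To clean the entries one must first undo the rotation.

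The usual way to decide whether such a task is computationally feasible is to compute the best error of a low-degree polynomial in the data~\cite{SchW}. Degree $D$ is taken as a proxy for running time $n^{\widetilde O(D)}$, so failure at degree $n^\delta$ is read as evidence that the task needs time $\exp(n^{\delta-o(1)})$; see~\cite{Hop,SohnW}. Spiked matrices with Gaussian noise are among the main examples supporting this heuristic. We compute its prediction for \eqref{eq:model} and show that, over a polynomial range of ranks, the prediction is wrong.

\subsection{What is new}
Let $k\ge3$ be the order of the first nonzero cumulant of the factor entries beyond the variance. For $\pm1$ entries, $k=4$. The precise hypotheses are in Section~\ref{sec:setup}.

\paragraph{1. The exact low-degree error.}
For subgaussian factors and $n^{2/k+\eps}\le r=o(n)$, polynomials of degree $n^{\eps/20}$ achieve asymptotically the error of optimal shrinkage and no less (Theorem~\ref{thm:low-degree}). The strengths may have any limiting profile in a compact subset of $(0,\infty)$. They may be repeated or distinct, and subcritical, critical or supercritical.

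\paragraph{2. A polynomial-time algorithm with smaller error.}
For bounded symmetric factors, supercritical strengths with gaps of order at least $1/r$, and $r\le n^{1/2+1/k-\eps}$, we undo the rotation in polynomial time. The resulting error is the one obtained by observing each component separately and cleaning its two singular vectors entrywise (Theorem~\ref{thm:algorithm}). The random-matrix input is that the outlier part of each planted direction lies in a spectral window of width $\max(r/n,n^{-1/2})$, up to logarithms (Theorem~\ref{thm:resolution}). At polynomial ranks $r\le n^{1-\eps}$ this is far below the error $\sqrt{r/n}$ of the subspace local law.

\paragraph{3. A separation.}
Since $2/k<1/2+1/k$, the two ranges overlap for every bounded symmetric factor law. For $\pm1$ factors the overlap is $n^{1/2+\eps}\le r\le n^{3/4-\eps}$. For suitable sparse factors and nearly critical strengths the gap is almost as large as possible: the algorithm recovers nearly all of the signal and low-degree polynomials recover nearly none of it (Corollary~\ref{cor:maximal}).

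\smallskip
The gap has a simple cause. The error of a polynomial of degree $D$ depends on the strengths only through their first $2D$ power sums, and any list of strengths shares these with a list that has at most $2D+2$ distinct values. To a polynomial, the signal therefore looks like a union of repeated blocks of size about $r/D$, each with its own hidden rotation. A singular-value decomposition separates the same signal into groups of size about $\max(r^2/n,1)$. Our lower bound applies when the blocks are polynomially larger than $n^{2/k}$, and our algorithm when the groups are polynomially smaller.

\subsection{Relation with the literature}
The outlier transition goes back to~\cite{BBP}. The fixed-rank rectangular formulas are due to Benaych-Georges and Nadakuditi~\cite{BGN}, and the resulting optimal shrinkage rule is in~\cite{SN,GD}. Sublinear rank was treated by Huang~\cite{Hua} for Hermitian matrices and by Shmalo~\cite{Shm} for rectangular ones. The projector theorem of~\cite{Shm} concerns fixed spectral windows, and that paper does not consider estimators beyond the singular-value decomposition.

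For rank one, low-degree polynomials and the best known algorithms agree. Montanari and Wein~\cite{MW} showed that polynomials of bounded degree cannot improve on approximate message passing for priors with nonzero mean. Li~\cite{Li} and Fu--Jones--Sohn--Wein~\cite{FJSW} obtained such results at growing degree. The closest work at growing rank is that of Sohn and Wein~\cite{SohnW}. In the symmetric model with equal strengths they locate the onset of nontrivial low-degree estimation at the outlier threshold; they do not determine the error above it. At rank proportional to $n$, Semerjian~\cite{Sem} conjectured that spectral shrinkage is optimal among polynomials of bounded degree, and checked this through degree three. Barbier--Camilli--Ko--Okajima~\cite{BCKO} showed that unrestricted estimators can do better for discrete priors, and gave numerical evidence that doing so is hard. The Bayes error at sublinear rank is studied in~\cite{PBM}.

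Other failures of the low-degree heuristic are known. They include constructions from error-correcting codes~\cite{HW,BHJK}, lattice algorithms for essentially noiseless problems~\cite{ZSWB}, and a robust subspace recovery problem~\cite{JV}. The nearest in mechanism is the second example of Buhai--Hsieh--Jain--Kothari~\cite{BHJK}, a pair of rotation-invariant matrix ensembles distinguished by the top eigenvalue but not by low-degree tests. In our example the prior is a product measure, the noise is Gaussian with operator norm comparable to that of the signal, and the target is the signal matrix itself.

\subsection{Where the arguments come from}
The linearization, the master equation and the idea of a subspace local law are taken from~\cite{Shm}, following~\cite{BGN}. We apply the local law to all intervals of consecutive spikes at once. The resulting width $r/n$ is the analogue of the eigenvector localization scale in the Rosenzweig--Porter model~\cite{vSW}.

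Reducing the number of distinct values while fixing power sums is the degree principle for symmetric polynomials; see~\cite{Rie}. Bounding polynomial correlations through a Hermite expansion in the noise and cumulants of the signal is the method of Schramm and Wein~\cite{SchW}, and orthogonal invariance is used for low-degree bounds in~\cite{KMW}. We apply these ideas to the commutator of the signal with the observation, rather than to the signal. This is what gives a sharp constant above the outlier threshold.

Inside each spectral window the algorithm performs independent component analysis. For fourth cumulants, the role of the sample size $s^2$ in dimension $s$ is described by Auddy and Yuan~\cite{AY}. We estimate cumulants with Good's formula~\cite{Good}, and decompose them by the Gaussian rounding of Ma--Shi--Steurer~\cite{MSS}, with a truncation adapted from Schramm--Steurer~\cite{SS}.

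\subsection{Organization}
Section~\ref{sec:setup} gives the hypotheses and Section~\ref{sec:main} the results. The random-matrix estimates are proved in Section~\ref{sec:local}, the low-degree theorem in Section~\ref{sec:lower}, and the guarantee for the algorithm in Section~\ref{sec:algorithm}. Section~\ref{sec:examples} proves the corollaries and gives examples. Appendix~\ref{app:haar} contains a cumulant bound for the orthogonal group.

\section{Setup and hypotheses}\label{sec:setup}

\subsection{Signal, noise, and risk}
We write $\norm\cdot$ and $\ip\cdot\cdot$ for the Euclidean norm and inner product of vectors, matrices and tensors, and $\norm\cdot_\op$ for the operator norm. Constants $C$ may depend on all fixed parameters, but not on $n$.

\begin{assumption}[Mesoscopic model]\label{ass:model}
In \eqref{eq:model}, $n\le m$, $n/m\to c\in(0,1]$, $r\to\infty$ and $r=o(n)$. The entries of $X$, $U\in\R^{n\times r}$ and $V\in\R^{m\times r}$ are independent. Those of $X$ are $N(0,1/m)$. Those of $U$ and $V$ have a fixed law $\nu$, which is subgaussian, has mean zero and variance one, and is not Gaussian. The strengths $\theta_1\ge\cdots\ge\theta_r$ are deterministic, lie in a fixed interval $[\theta_-,\theta_+]\subset(0,\infty)$, and their empirical measure converges weakly to $H$.
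\end{assumption}

Let $\chi_p$ be the $p$th cumulant of $\nu$, and set
\[
 k:=\min\{p\ge3:\chi_p\ne0\}<\infty.
\]
The next hypothesis is not needed for the low-degree theorem.

\begin{assumption}[Spread supercritical strengths]\label{ass:spread}
We have $\theta_->c^{1/4}$, and $\theta_j-\theta_{j+1}\ge a_0/r$ for all $j<r$ and a fixed $a_0>0$.
\end{assumption}

Equally spaced strengths in a supercritical interval satisfy it. Since $\E\norm P^2=\sum_j\theta_j^2$, we define the relative error of an estimator $f$, and the best relative error at degree $D$, by
\[
 \Risk(f):=\frac{\E\norm{f(W)-P}^2}{\sum_j\theta_j^2},
 \qquad
 \Risk_{\le D}:=\inf_{\deg f\le D}\Risk(f).
\]
The infimum is over all maps $f:\R^{n\times m}\to\R^{n\times m}$ whose entries are polynomials of degree at most $D$. Their coefficients may depend on $n,m,\nu$ and $\Theta$.

Running time is measured in operations on real numbers. Sampling a Gaussian variable and evaluating the explicit scalar functions below count as one operation each, and a singular-value decomposition is charged its usual cubic cost.

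Put $\bar U=U/\sqrt n$ and $\bar V=V/\sqrt m$, with columns $\bar u_j$ and $\bar v_j$, and put
\[
 \omega:=1+\norm{\bar U}_\op+\norm{\bar V}_\op.
\]
By the standard estimates in~\cite[Chapter~4]{Ver}, $\bar U^\top\bar U$ and $\bar V^\top\bar V$ are within $o(1)$ of $\Id_r$ in operator norm, in probability, and
\begin{equation}\label{eq:tails}
 \mathbb P(\omega+\norm X_\op>t)\le e^{-nt^2/C}\qquad(t\ge C).
\end{equation}
In particular the $L^p$ norms of $\omega$ and $\norm X_\op$ are bounded uniformly for $p\le n$.

\subsection{Outlier locations and overlaps}
Let $b=1+\sqrt c$, let $\mu$ be the Marchenko--Pastur law with ratio $c$, and set
\[
 \phi(\zeta)=\int\frac{\zeta}{\zeta^2-x}\,\mu(\dd x),\qquad
 \widetilde\phi(\zeta)=c\phi(\zeta)+\frac{1-c}\zeta,\qquad
 d=\phi\widetilde\phi.
\]
The explicit formulas in~\cite[Proposition~8.1]{Shm} show that $\phi$ and $\widetilde\phi$ are bounded outside any neighborhood of the origin, and that
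\begin{equation}\label{eq:d-quadratic}
 1/d(\zeta)+c\,d(\zeta)=\zeta^2-1-c.
\end{equation}
We have $d'<0$ on $(b,\infty)$. For $\theta>c^{1/4}$ the outlier location $\rho(\theta)>b$ solves $d(\rho)=\theta^{-2}$. The location and the two squared overlaps are
\begin{equation}\label{eq:overlaps}
 \rho(\theta)^2=1+c+\theta^2+\frac c{\theta^2},\qquad
 \cL(\theta)=\frac{\theta^4-c}{\theta^2(\theta^2+c)},\qquad
 \cR(\theta)=\frac{\theta^4-c}{\theta^2(\theta^2+1)}.
\end{equation}
For $\theta\le c^{1/4}$ set $\rho=b$ and $\cL=\cR=0$.

Let $(\sigma_l,\hat u_l,\hat v_l)$ be the singular triples of $W$, in decreasing order. The nonzero singular values of $P$ are $\theta_j+o(1)$ in probability, uniformly in $j$. Hence~\cite[Theorems~3.2 and~3.11, Corollary~8.2]{Shm} give, in probability,
\begin{align}
 \frac1r\sum_lf(\sigma_l)&\longrightarrow\int f(\rho(\theta))\,H(\dd\theta)
 &&\text{for }f\in C_c((b,\infty)),\label{eq:empirical}\\
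 \max_{j\le r}|\sigma_j-\rho(\theta_j)|&\longrightarrow0
 &&\text{if }\theta_->c^{1/4}.\label{eq:locations}
\end{align}
Also $\sigma_{r+1}\le\norm X_\op\to b$.

\subsection{Linearization}
For an $n\times m$ matrix $A$, its linearization is $\bigl(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\bigr)$. Let $\calW,\calP,\calX$ be the linearizations of $W,P,X$. Then $\calP=\calE\calK\calE^\top$, where
\[
 \calE=\begin{pmatrix}\bar U&0\\0&\bar V\end{pmatrix},\qquad
 \calK=\begin{pmatrix}0&\Theta\\\Theta&0\end{pmatrix}.
\]
We group coordinates $j$ and $r+j$ of $\R^{2r}$, so that $\calK=\bigoplus_j\theta_jJ$ with $J=\bigl(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr)$. By the resolvent identity, the compressions $\calG(\zeta)=\calE^\top(\zeta-\calX)^{-1}\calE$ and $\calT(\zeta)=\calE^\top(\zeta-\calW)^{-1}\calE$ satisfy the master equation
\begin{equation}\label{eq:master}
 \calT=\calG+\calG\calK\calT.
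\end{equation}
Its counterpart for one spike is $T_\theta=M+\theta MJT_\theta$, with $M=\diag(\phi,\widetilde\phi)$. The solution is
\begin{equation}\label{eq:T-theta}
 T_\theta(\zeta)=\frac1{1-\theta^2d}\begin{pmatrix}\phi&\theta d\\\theta d&\widetilde\phi\end{pmatrix}
 =\int\frac{\tau_\theta(\dd x)}{\zeta-x}.
\end{equation}
Here $\tau_\theta$ is a positive semidefinite $2\times2$ matrix measure on $[-b-\theta,b+\theta]$ of total mass $\Id_2$, because $T_\theta$ is a compressed resolvent of a self-adjoint operator~\cite[proof of Lemma~4.7]{Shm}. Outside $[-b,b]$ it has mass only at $\pm\rho(\theta)$, and only if $\theta>c^{1/4}$. The residues computed in~\cite[Section~4]{Shm} are
\begin{equation}\label{eq:atoms}
 \tau_\theta(\{\pm\rho(\theta)\})=\frac12
 \begin{pmatrix}\cL&\pm\sqrt{\cL\cR}\\\pm\sqrt{\cL\cR}&\cR\end{pmatrix}.
\end{equation}

\section{Main results}\label{sec:main}

\subsection{The low-degree risk}
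Optimal shrinkage replaces an outlier at $\rho(\theta)$ by $\theta\sqrt{\cL(\theta)\cR(\theta)}$ and discards the bulk. Its limiting risk is
\begin{equation}\label{eq:Rshr}
 \Rshr:=1-\frac{\int\theta^2\,\cL(\theta)\,\cR(\theta)\,H(\dd\theta)}{\int\theta^2\,H(\dd\theta)}.
\end{equation}

\begin{theorem}[Low-degree polynomials match shrinkage]\label{thm:low-degree}
Suppose that Assumption~\ref{ass:model} holds and that $r\ge n^{2/k+\eps}$ for a fixed $\eps>0$. Then, for every fixed $0<\delta\le\eps/20$,
\[
 \Risk_{\le n^\delta}\longrightarrow\Rshr.
\]
\end{theorem}

\subsection{A polynomial-time estimator}
Let $u\sim\nu$ and $g\sim N(0,1)$ be independent. For $0<\kappa<1$, define
\[
 \mathsf m_\kappa(x):=\E\bigl[u\bigm|\sqrt\kappa\,u+\sqrt{1-\kappa}\,g=x\bigr],
 \qquad
 \Phi(\kappa):=\E\,\mathsf m_\kappa\bigl(\sqrt\kappa\,u+\sqrt{1-\kappa}\,g\bigr)^2.
\]
Thus entrywise cleaning raises a squared overlap from $\kappa$ to $\Phi(\kappa)$. Set
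\begin{equation}\label{eq:Ralg}
 \Ralg:=1-\frac{\int\theta^2\,\Phi(\cL(\theta))\,\Phi(\cR(\theta))\,H(\dd\theta)}{\int\theta^2\,H(\dd\theta)}.
\end{equation}

\begin{theorem}[Polynomial-time risk]\label{thm:algorithm}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:spread} hold, that $\nu$ is symmetric and has bounded support, and that $r\le n^{1/2+1/k-\eps}$ for a fixed $\eps>0$. There is a randomized polynomial-time algorithm whose output $\widehat P$ satisfies
\[
 \Risk(\widehat P)\longrightarrow\Ralg.
\]
The algorithm uses $\nu,c,\theta_\pm,r$ and $\eps$, but not the individual strengths.
\end{theorem}

The proof rests on the following localization statement.

\begin{theorem}[Spectral width of a planted direction]\label{thm:resolution}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:spread} hold, and let $\eta=\eta_n\to0$ satisfy
\[
 \eta\ge(\log n)^3\max\bigl(r/n,\,n^{-1/2}\bigr).
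\]
There are random numbers $\rho_1,\ldots,\rho_r$ such that $\min_j(\rho_j-\rho_{j+1})\ge1/(Cr)$ with probability tending to one, and such that, in probability, $\max_j|\rho_j-\rho(\theta_j)|\to0$ and
\begin{equation}\label{eq:resolution}
 \max_{j\le r}\ \sum_{l\le r:\ |\sigma_l-\rho_j|>\eta}
 \bigl(\ip{\hat u_l}{\bar u_j}^2+\ip{\hat v_l}{\bar v_j}^2\bigr)\longrightarrow0.
\end{equation}
\end{theorem}

\subsection{The separation}

\begin{corollary}[Polynomial time beats low degree]\label{cor:separation}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:spread} hold, that $\nu$ is symmetric and has bounded support, and that
\[
 n^{2/k+\eps}\le r\le n^{1/2+1/k-\eps}
\]
for a fixed $\eps>0$. Then $\lim\Risk(\widehat P)<\lim\Risk_{\le n^{\eps/20}}$.
\end{corollary}

\begin{corollary}[An almost maximal gap]\label{cor:maximal}
Let $m=n$ and $r=\lceil n^{7/10}\rceil$. For every $\gamma>0$ there are a fixed three-point law $\nu$ and a fixed interval $[\theta_-,\theta_+]$ such that, with strengths equally spaced in that interval,
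\[
 \lim\Risk(\widehat P)\le\gamma,
 \qquad
 \lim\Risk_{\le n^{1/100}}\ge1-\gamma.
\]
\end{corollary}

\begin{remark}[Scope]
Adding independent Gaussian noise to $W$ and rescaling gives the same model with smaller strengths. The separation in Corollary~\ref{cor:separation} therefore survives further noise as long as the strengths stay supercritical. Our results concern estimation, and do not address the conjecture of~\cite{Hop} on testing against a product distribution. We do not claim that $\Ralg$ is the Bayes risk or that the exponents are optimal. For equal strengths we have no algorithm in the range of Theorem~\ref{thm:low-degree}.
\end{remark}

\section{Subspace local laws at several scales}\label{sec:local}

The error of a subspace local law depends on the dimension of the subspace. We first use it on the whole signal space, which determines overlaps at macroscopic resolution. We then use it on every interval of consecutive spikes. Nearby spikes interact strongly in the master equation, but there are few of them, so the error on their span is small.

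\subsection{Macroscopic overlaps}

\begin{lemma}[Subspace law for i.i.d.\ factors]\label{lem:SLL}
Under Assumption~\ref{ass:model}, let $A$ be a deterministic real symmetric matrix of size $n+m$, with diagonal blocks $A_{11}$ and $A_{22}$. For $S\subset\{1,\ldots,r\}$, let $\calE_S$ consist of the $2|S|$ corresponding columns of $\calE$. With probability at least $1-n^{-10}$,
\[
 \Bigl\|\calE_S^\top A\calE_S-\bigoplus_{j\in S}\diag\Bigl(\frac{\tr A_{11}}n,\frac{\tr A_{22}}m\Bigr)\Bigr\|_\op
 \le C\norm A_\op\sqrt{\frac{|S|+\log n}n}.
\]
\end{lemma}

\begin{proof}
We may take $\norm A_\op=1$. The subtracted matrix is the expectation of $\calE_S^\top A\calE_S$. For a unit vector $x$, the coordinates of $\calE_Sx$ are independent and centered, with subgaussian norm at most $C/\sqrt n$. By the Hanson--Wright inequality~\cite[Chapter~6]{Ver}, the form $x^\top\calE_S^\top A\calE_Sx$ deviates from its mean by more than $t$ with probability at most $2e^{-n\min(t,t^2)/C}$. Take a union bound over a $1/4$-net of the sphere with at most $9^{2|S|}$ points.
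\end{proof}

\begin{lemma}[Compressed functional calculus]\label{lem:macro}
Under Assumption~\ref{ass:model}, for every continuous $f:\R\to\R$,
\[
 \Bigl\|\calE^\top f(\calW)\calE-\bigoplus_{j\le r}\int f\dd\tau_{\theta_j}\Bigr\|_\op\longrightarrow0
 \quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Expanding \eqref{eq:master} at infinity expresses $\calE^\top\calW^p\calE$ as a fixed noncommutative polynomial in $\calK$ and the matrices $\calE^\top\calX^l\calE$, $l\le p$. The same polynomial expresses $\int x^p\dd\tau_\theta$ in terms of $\theta J$ and the coefficients of $M$ at infinity. By Lemma~\ref{lem:SLL}, applied conditionally on $X$, and by the Marchenko--Pastur law, $\calE^\top\calX^l\calE$ is within $o(1)$ of the direct sum of $r$ copies of the corresponding coefficient of $M$. This proves the claim for polynomials. The general case follows by uniform approximation and \eqref{eq:tails}.
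\end{proof}

If $\theta_->c^{1/4}$, then \eqref{eq:locations} separates the top $r$ singular values from the others by a fixed gap. Lemma~\ref{lem:macro} and \eqref{eq:atoms} then give, for continuous $f$,
\begin{equation}\label{eq:macro-right}
 \Bigl\|\bar V^\top\Bigl(\sum_{l\le r}f(\sigma_l)\hat v_l\hat v_l^\top\Bigr)\bar V
 -\diag\bigl(\cR(\theta_j)f(\rho(\theta_j))\bigr)\Bigr\|_\op\longrightarrow0
\end{equation}
in probability, and likewise on the left with $\cL$.

\subsection{Proof of the localization theorem}

\begin{proof}[Proof of Theorem~\ref{thm:resolution}]
Let $\phi_n$ and $\widetilde\phi_n$ be the normalized traces of the diagonal blocks of $(\zeta-\calX)^{-1}$. Put $d_n=\phi_n\widetilde\phi_n$ and $\calM_n=\bigoplus_j\diag(\phi_n,\widetilde\phi_n)$. In a complex neighborhood of $\rho([\theta_-,\theta_+])$, the functions $\phi_n,\widetilde\phi_n,d_n$ converge uniformly in probability to $\phi,\widetilde\phi,d$, and hence so do their derivatives~\cite[Lemma~4.1]{Shm}. With probability tending to one we may therefore define $\rho_j$ by $d_n(\rho_j)=\theta_j^{-2}$. These numbers depend only on $X$. They have the stated locations and gaps, because $-d_n'$ is bounded above and away from zero. We condition on $X$ from now on.

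Fix $j$, take $\zeta=\rho_j+\ii\eta$, and put
\[
 w_i=\eta+\frac{|i-j|}r,\qquad
 \calD=\bigoplus_iw_i^{-1/2}\Id_2,\qquad
 \calA_0=\calK^{-1}-\calM_n,\qquad
 \Delta=\calG-\calM_n.
\]
The $i$th block of $\calA_0$ has bounded entries, and its determinant is
\begin{equation}\label{eq:determinant}
 d_n(\zeta)-\theta_i^{-2}=\theta_j^{-2}-\theta_i^{-2}+\ii\eta\,d_n'(\rho_j)+O(\eta^2).
\end{equation}
By Assumption~\ref{ass:spread} this has modulus at least $w_i/C$. Hence $\norm{(\calD\calA_0\calD)^{-1}}_\op\le C$.

Apply Lemma~\ref{lem:SLL} to the real and imaginary parts of $(\zeta-\calX)^{-1}$, for all $j$ and all intervals $S$. There are at most $2r^3$ such applications, so all of them hold with probability tending to one. Divide the indices into the $O(\log n)$ shells $S_a=\{i:2^a\eta\le w_i<2^{a+1}\eta\}$, $a\ge0$. The set $S_0\cup\cdots\cup S_a$ is an interval with at most $2^{a+2}r\eta+1$ elements. So for $a'\le a$, the $(S_a,S_{a'})$ and $(S_{a'},S_a)$ blocks of $\calD\Delta\calD$ have norm at most
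\[
 \frac C{2^{(a+a')/2}\eta}\sqrt{\frac{2^ar\eta+\log n}n}
 \le C\,2^{-a'/2}\Bigl(\sqrt{\frac r{n\eta}}+\frac1\eta\sqrt{\frac{\log n}n}\Bigr)
 \le\frac{C\,2^{-a'/2}}{(\log n)^{3/2}}.
\]
Summing over $a$ and $a'$ gives $\norm{\calD\Delta\calD}_\op\le C(\log n)^{-1/2}$. By a Neumann series, $\calA=\calA_0-\Delta=\calK^{-1}-\calG$ is invertible and
\[
 \norm{\calD^{-1}(\calA^{-1}-\calA_0^{-1})\calD^{-1}}_\op=o(1).
\]

Equation \eqref{eq:master} can be written $\calT=\calK^{-1}\calA^{-1}\calK^{-1}-\calK^{-1}$. Since $w_j=\eta$, the $j$th diagonal block of $\calT(\zeta)$ differs by $o(1/\eta)$ from the matrix in \eqref{eq:T-theta}, evaluated with $\theta_j,\phi_n,\widetilde\phi_n$. Using \eqref{eq:determinant} with $i=j$, we conclude that $\ii\eta$ times this block is within $o(1)$ of the residue $\tau_{\theta_j}(\{\rho(\theta_j)\})$. Take the real part of its lower right entry. The eigenvalues of $\calW$ other than $\sigma_1,\ldots,\sigma_r$ contribute $O(\eta^2)$, and we obtain
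\[
 \sum_{l\le r}\frac{\eta^2}{(\sigma_l-\rho_j)^2+\eta^2}\ip{\hat v_l}{\bar v_j}^2=\cR(\theta_j)+o(1),
\]
uniformly in $j$. By \eqref{eq:macro-right}, the same sum without the weights is also $\cR(\theta_j)+o(1)$. The weights are at most $1$, and at most $1/2$ when $|\sigma_l-\rho_j|>\eta$. Subtraction proves the part of \eqref{eq:resolution} involving $\bar v_j$. The upper left entry gives the other part.
\end{proof}

\section{The low-degree risk}\label{sec:lower}

The lower bound has three steps. We first replace the strengths by a list with large multiplicities, without changing the risk of any low-degree polynomial. We then show that, at large multiplicity, such polynomials are almost uncorrelated with the commutator $\calW\calP-\calP\calW$. It follows that they can recover only the part of $\calP$ that almost commutes with $\calW$, and the last step computes the size of that part.

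\subsection{Reduction to repeated strengths}

\begin{lemma}[Only power sums matter]\label{lem:power-sums}
Let $D\ge1$ be an integer. For every $\theta\in[\theta_-,\theta_+]^r$ there is $\theta'\in[\theta_-,\theta_+]^r$, with at most $2D+2$ distinct coordinates, such that
\[
 \sum_j(\theta_j')^p=\sum_j\theta_j^p\qquad(1\le p\le2D).
\]
Every estimator of degree at most $D$ has the same risk for the strengths $\theta$ and $\theta'$.
\end{lemma}

\begin{proof}
On the compact set of vectors with the prescribed power sums, let $\theta'$ maximize the power sum of order $2D+1$. Suppose it has $2D+1$ distinct coordinates in $(\theta_-,\theta_+)$. The Jacobian of the first $2D+1$ power sums in these coordinates is a nonzero multiple of a Vandermonde determinant. By the inverse function theorem we could increase the last sum while fixing the others, a contradiction.

The quantity $\E\norm{f(P+X)-P}^2$ is a linear combination of joint moments of the entries of $P$ of order at most $2D$, with coefficients that do not involve the strengths. The matrices $\bar u_j\bar v_j^\top$ are i.i.d. Each joint cumulant of order $p$ of the entries of $P=\sum_j\theta_j\bar u_j\bar v_j^\top$ is therefore $\sum_j\theta_j^p$ times the corresponding cumulant for $\bar u_1\bar v_1^\top$. Cumulants of order at most $2D$ determine the moments of order at most $2D$.
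\end{proof}

\subsection{The commutator is uncorrelated with polynomials}
For a scalar or matrix polynomial $g$ in $W$, write $\norm g_X=(\E_X\norm{g(W)}^2)^{1/2}$, where $\E_X$ averages over the noise only. A \emph{block} is the set of all indices at which the strength takes a given value. Put $N=n+m$. For a block of size $s$, stack the corresponding columns of $U$ and $V$ into a matrix $\Xi\in\R^{N\times s}$.

\begin{lemma}[Derivatives in the factors]\label{lem:derivatives}
Let $g$ be a scalar polynomial, let $F(U,V)=\E_Xg(P+X)$, and suppose $s\le n$. For every $L\ge1$,
\[
 \norm{\nabla_\Xi^LF}\le L!\,(C\omega)^L\norm g_X.
\]
\end{lemma}

\begin{proof}
Let $g_q=m^{-q/2}\E_X\nabla^qg(P+X)$. Parseval's identity for Hermite polynomials says that $\sum_q\norm{g_q}^2/q!=\norm g_X^2$. Adding $t=(t_U;t_V)$ to $\Xi=(\Xi_U;\Xi_V)$ changes $\sqrt m\,P$ by $A(t)+B(t\otimes t)$, where $\theta$ is the strength of the block and
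\[
 A(t)=\frac\theta{\sqrt n}\bigl(t_U\Xi_V^\top+\Xi_Ut_V^\top\bigr),\qquad
 B(t\otimes t')=\frac\theta{\sqrt n}\,t_U(t_V')^\top.
\]
As linear maps, $\norm A_\op\le C\omega$ and $\norm B_\op=\theta\sqrt{s/n}\le C$. The part of $F(\Xi+t)$ of degree $L$ in $t$ is
\[
 \sum_{p+2q=L}\frac1{p!\,q!}\ip{g_{p+q}}{A(t)^{\otimes p}\otimes B(t\otimes t)^{\otimes q}}.
\]
Its symmetrized coefficient tensor is $\nabla^L_\Xi F/L!$. Symmetrization does not increase the norm, and $\sqrt{(p+q)!}\le2^Lp!\,q!$. The claim follows.
\end{proof}

\begin{proposition}[Commutator estimate]\label{prop:commutator}
Suppose that Assumption~\ref{ass:model} holds, that every block has size at least $n^{2/k+9\eps/10}$, and that $1\le D\le n^{\eps/20}$. Let $h$ be a polynomial in $W$ of degree at most $2D$, with values in the antisymmetric $n\times n$ matrices. For large $n$, uniformly in $h$,
\begin{equation}\label{eq:commutator}
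 \bigl|\E\ip{h(W)}{WP^\top}\bigr|\le Cn^{-\eps/40}\sqrt r\,\bigl(\E\norm h_X^{3/2}\bigr)^{2/3}.
\end{equation}
The same holds for antisymmetric $m\times m$ matrices, with $W^\top P$ in place of $WP^\top$.
\end{proposition}

\begin{proof}
\emph{Step 1: integration by parts.}
Put $F_{il}=\E_Xh_{il}(W)$, a polynomial of degree at most $4D$ in $(U,V)$, and write $\partial_{ij}=\partial/\partial U_{ij}$. By antisymmetry, $\ip h{WP^\top}=\ip h{XP^\top}$. Gaussian integration by parts and the chain rule give
\[
 \E\ip h{XP^\top}
 =\frac1m\sum_{i,l,\alpha}\E\Bigl[P_{l\alpha}\frac{\partial h_{il}}{\partial W_{i\alpha}}\Bigr]
 =\frac1m\sum_{i,l,j}\E\bigl[U_{lj}\,\partial_{ij}F_{il}\bigr].
\]
For polynomials $G$ one has the exact expansion $\E[U_{lj}G]=\sum_{p\ge2}\frac{\chi_p}{(p-1)!}\E\,\partial_{lj}^{p-1}G$. The term $p=2$ contributes nothing, because $\sum_{i,l}\partial_{lj}\partial_{ij}F_{il}=0$ by antisymmetry. Hence
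\begin{equation}\label{eq:stein}
 \E\ip h{WP^\top}=\frac1m\sum_{i,l}\sum_{\text{blocks }S}\E\,a_{il}^S(\partial)F_{il},
 \qquad
 a_{il}^S(t):=\sum_{p\ge k}\frac{\chi_p}{(p-1)!}\sum_{j\in S}t_{lj}^{p-1}t_{ij}.
\end{equation}

\emph{Step 2: averaging over a hidden rotation.}
Fix $i,l$ and a block $S$ of size $s$, and abbreviate $a=a^S_{il}$ and $F=F_{il}$. Condition on the columns of $U$ and $V$ outside $S$. Since the strength is constant on $S$, we have $F(\Xi O)=F(\Xi)$ for every $O\in\mathrm O(s)$.

We work with formal power series in $t\in\R^{N\times s}$; only finitely many terms act on $F$. Put
\[
 K(t)=\sum_{p\ge k}\frac{\chi_p}{p!}\sum_{\alpha\le N}\sum_{j\in S}t_{\alpha j}^p,
 \qquad
 \Lambda(v)=\bigl[v(\partial)\,e^{\norm\partial^2/2}F\bigr](0).
\]
The moment generating function of $\Xi$ is $e^{\norm t^2/2+K(t)}$, so $\E\,v(\partial)F=\Lambda(ve^K)$ for every series $v$. Let $\overline v(t)=\E_Ov(tO)$, with $O$ Haar distributed. Invariance of $F$ gives $\Lambda(v)=\Lambda(\overline v)$. Define the invariant series
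\begin{equation}\label{eq:w}
 w:=\frac{\overline{ae^K}}{\overline{e^K}}
 =\sum_{q\ge0}\frac1{q!}\cum_O\bigl(a(tO),\underbrace{K(tO),\ldots,K(tO)}_{q}\bigr).
\end{equation}
The second expression is the derivative at $\lambda=0$ of the cumulant expansion of $\log\overline{e^{K+\lambda a}}$. Since $\overline{we^K}=\overline{ae^K}$, we have the exact identity
\begin{equation}\label{eq:transfer}
 \E\,a(\partial)F=\E\,w(\partial)F.
\end{equation}
The series $w$ is deterministic, so \eqref{eq:transfer} also holds without the conditioning.

\emph{Step 3: the size of $w$.}
Let $o_j$ be the columns of $O$ and $t_\alpha$ the rows of $t$. The part of $w$ of degree $L$ is a sum over the at most $2^L$ compositions $L=p_0+\cdots+p_q$ with all parts at least $k$. Since $|\chi_p|\le C^pp!$, each term is a coefficient of modulus at most $C^L$ times
\begin{equation}\label{eq:term}
 \sum_{\alpha_1,\ldots,\alpha_q\le N}
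 \ip{\calC}{t_l^{\otimes(p_0-1)}\otimes t_i\otimes t_{\alpha_1}^{\otimes p_1}\otimes\cdots\otimes t_{\alpha_q}^{\otimes p_q}},
\end{equation}
where $\calC\in(\R^s)^{\otimes L}$ is the joint cumulant tensor of $\sum_jo_j^{\otimes p_0},\ldots,\sum_jo_j^{\otimes p_q}$. Only $L\le4D\le s/4$ matters, and there Lemma~\ref{lem:haar} gives $\norm\calC\le s^{1-L/4}(10L^{9/4})^L$. As a linear form in $t^{\otimes L}$, the expression \eqref{eq:term} has a coefficient tensor of norm $N^{q/2}\norm\calC$. Since $q+1\le L/k$, the part of $w$ of degree $L$ has a coefficient tensor $w_L$ with
\[
 L!\,\norm{w_L}\le\frac s{\sqrt N}\Bigl(CL^4\bigl(N^{2/k}/s\bigr)^{1/4}\Bigr)^L
 \le\frac s{\sqrt n}\bigl(Cn^{-\eps/40}\bigr)^L.
\]

\emph{Step 4: summation.}
Combine this bound with \eqref{eq:stein}, \eqref{eq:transfer} and Lemma~\ref{lem:derivatives}. The block sizes add up to $r$, and $m^{-1}\sum_{i,l}\norm{h_{il}}_X\le\norm h_X$ by Cauchy--Schwarz. Therefore
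\[
 \bigl|\E\ip h{WP^\top}\bigr|\le\frac r{\sqrt n}\sum_{L=k}^{4D}\bigl(Cn^{-\eps/40}\bigr)^L\,\E\bigl[\omega^L\norm h_X\bigr].
\]
H\"older's inequality, the bound $(\E\omega^{3L})^{1/3}\le C^L$ from \eqref{eq:tails}, and $r\le n$ give \eqref{eq:commutator}. For the last assertion, exchange $U$ and $V$ in the argument.
\end{proof}

\subsection{The part of the signal that commutes with the observation}
Let $\ad$ be the operator $A\mapsto\calW A-A\calW$ on matrices. It is self-adjoint for the Euclidean inner product. Put $R=2(b+\theta_+)$ and $\varphi_q(x)=(1-x^2/R^2)^q$.

\begin{lemma}[Diagonal mass]\label{lem:diagonal}
Under Assumption~\ref{ass:model},
\[
 \lim_{q\to\infty}\lim_{n\to\infty}\frac1{2r}\E\norm{\varphi_q(\ad)\calP}^2
 =\int\theta^2\cL(\theta)\cR(\theta)\,H(\dd\theta).
\]
\end{lemma}

\begin{proof}
Write $\varphi_q(x-y)^2=\sum_{p,p'}c_{pp'}x^py^{p'}$. In an eigenbasis of $\calW$ one sees that
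\[
 \norm{\varphi_q(\ad)\calP}^2=\sum_{p,p'}c_{pp'}\tr\bigl(\calK\,\calE^\top\calW^p\calE\,\calK\,\calE^\top\calW^{p'}\calE\bigr).
\]
By Lemma~\ref{lem:macro}, with uniform integrability supplied by \eqref{eq:tails}, the limit in $n$ is
\[
 \frac12\int\theta^2\iint\varphi_q(x-y)^2\,\tr\bigl(J\tau_\theta(\dd x)J\tau_\theta(\dd y)\bigr)\,H(\dd\theta).
\]
The inner measure is positive, has mass $2$, and is supported on $|x-y|\le R$. As $q\to\infty$ the inner integral decreases to $\sum_x\tr[(J\tau_\theta(\{x\}))^2]$. By \eqref{eq:atoms}, the atoms outside $[-b,b]$ contribute $2\cL\cR$.

It remains to check that atoms in $[-b,b]$ contribute nothing. We use $\tau_\theta(\{x\})=\lim_{y\downarrow0}\ii yT_\theta(x+\ii y)$. By \eqref{eq:d-quadratic}, both $d$ and $1/d$ are bounded near $[-b,b]$, and
\[
 (1-\theta^2d)\Bigl(\frac1d-\frac c{\theta^2}\Bigr)=\zeta^2-\Bigl(1+c+\theta^2+\frac c{\theta^2}\Bigr).
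\]
If $\theta\ne c^{1/4}$, the constant on the right exceeds $b^2$, so $1-\theta^2d$ is bounded away from zero near $[-b,b]$. If $\theta=c^{1/4}$, the identity reads $(1-\theta^2d)^2=d\cdot(\zeta^2-b^2)$, so $1-\theta^2d$ vanishes only at $\pm b$, and there like a square root. In both cases \eqref{eq:T-theta} shows that there is no atom in $[-b,b]\setminus\{0\}$. At the origin, $y\phi(\ii y)\to0$ because $\mu$ has no atom, and $d$ is bounded. Thus only the lower right entry of $\tau_\theta(\{0\})$ can be nonzero, and $(J\tau_\theta(\{0\}))^2=0$.
\end{proof}

\subsection{Proof of the low-degree theorem}

\begin{proof}[Proof of Theorem~\ref{thm:low-degree}]
Put $D=\lfloor n^\delta\rfloor$.

\emph{Lower bound.}
Replace the strengths by those of Lemma~\ref{lem:power-sums}. Since $D\to\infty$, their empirical measure still converges to $H$, by the method of moments. The blocks of size less than $n^{2/k+9\eps/10}$ contain at most $(2D+2)n^{2/k+9\eps/10}=o(r)$ indices. Let $P_0$ be their contribution to $P$. For each fixed value of $P_0$, the map $f(\,\cdot+P_0)-P_0$ is an estimator of $P-P_0$ from $W-P_0$, and it has degree at most $D$ if $f$ does. Deleting these blocks therefore cannot increase the least mean squared error at degree $D$. It changes neither $H$ nor, to leading order, $r$ and $\sum_j\theta_j^2$. We may thus assume the hypotheses of Proposition~\ref{prop:commutator}.

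Let $\deg f\le D$, let $\calF$ be the linearization of $f(W)$, and write $\norm f_2^2=\E\norm{f(W)}^2$. Fix $q$, and write $1-\varphi_q(x)=x\psi(x)$ with $\psi$ an odd polynomial. The operator $\ad$ maps linearizations to block-diagonal antisymmetric matrices, and the latter back to linearizations. Hence $\psi(\ad)\calF=\diag(h,h')$, where $h$ and $h'$ are antisymmetric and, for large $n$, have degree at most $2D$. Since
\[
 \ad\calP=\diag(WP^\top-PW^\top,\,W^\top P-P^\top W),
\]
self-adjointness gives
\begin{equation}\label{eq:split}
 \ip fP=\tfrac12\ip\calF\calP
 =\tfrac12\ip\calF{\varphi_q(\ad)\calP}+\ip h{WP^\top}+\ip{h'}{W^\top P}.
\end{equation}

Pointwise, $\norm h\le C_q\,\omega^{4q}(1+\norm X_\op)^{2q}\norm f$. Apply H\"older's inequality in $X$ with exponents $4D+2$ and $2+1/D$. Gaussian hypercontractivity~\cite[Chapter~5]{Jan} bounds the $L^{2+1/D}$ norm of $f$ in $X$ by $(1+1/D)^{D/2}\norm f_X\le2\norm f_X$. With \eqref{eq:tails} this gives $\norm h_X\le C_q\,\omega^{4q}\norm f_X$, and then $(\E\norm h_X^{3/2})^{2/3}\le C_q\norm f_2$. The same holds for $h'$. Proposition~\ref{prop:commutator} and \eqref{eq:split} now give, uniformly in $f$,
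\[
 \E\ip fP\le A_q\norm f_2,\qquad
 A_q=\Bigl(\tfrac12\E\norm{\varphi_q(\ad)\calP}^2\Bigr)^{1/2}+C_qn^{-\eps/40}\sqrt r.
\]
Consequently $\E\norm{f-P}^2\ge\sum_j\theta_j^2-A_q^2$. Let $n\to\infty$ and then $q\to\infty$. Lemma~\ref{lem:diagonal} yields $\liminf\Risk_{\le D}\ge\Rshr$.

\emph{Upper bound.}
Take $\xi\in C_c^\infty((b,\infty))$, extend it to an odd function, and let $\xi(W)=\sum_l\xi(\sigma_l)\hat u_l\hat v_l^\top$. This is the upper right block of $\xi(\calW)$. By \eqref{eq:empirical}, \eqref{eq:atoms} and Lemma~\ref{lem:macro},
\[
 \frac1r\E\norm{\xi(W)-P}^2\longrightarrow
 \int\Bigl[\theta^2(1-\cL\cR)+\bigl(\xi(\rho(\theta))-\theta\sqrt{\cL\cR}\bigr)^2\Bigr]H(\dd\theta).
\]
Expectations converge because, by Gaussian concentration of $\norm X_\op$, the matrix $\xi(W)$ has rank at most $r$ outside an exponentially unlikely event. The quantity $\theta\sqrt{\cL\cR}$ is a continuous function of $\rho(\theta)$ that vanishes at $b$, so the second term can be made arbitrarily small.

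Fix such a $\xi$ and a large constant $R_0$. By Jackson's theorem, an odd polynomial of degree at most $D$ approximates $\xi$ within $1/n$ on $[-R_0,R_0]$ for large $n$. By Chebyshev's extremal inequality it is bounded by $C(2|x|/R_0)^D$ outside that interval. Since $D=o(n)$, \eqref{eq:tails} makes the contribution of $\{\norm W_\op>R_0\}$ negligible. Replacing $\xi$ by this polynomial gives an estimator of degree at most $D$ with the same limiting risk.
\end{proof}

\section{The algorithm}\label{sec:algorithm}

In this section the hypotheses of Theorem~\ref{thm:algorithm} are in force. Since $\nu$ is symmetric, $k=2p$ with $p\ge2$. We may assume $\eps<1/k$.

The algorithm splits the rows into $\lceil\log n\rceil$ folds whose sizes differ by at most one, and estimates the rows of $P$ one fold at a time. The rows outside the fold are used to compute the right outlier space and to cut it into narrow spectral windows. The rows inside the fold are used to separate the planted directions within each window. The directions are then cleaned entrywise.

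\subsection{The outlier space and its windows}
Fix a fold, with $n_1$ rows. The other rows form an instance of \eqref{eq:model} with strengths $\theta_j\sqrt{1-n_1/n}=\theta_j+o(1)$. It satisfies Assumptions~\ref{ass:model} and~\ref{ass:spread} with the same $c$ and $H$, and with slightly smaller constants $\theta_-$ and $a_0$. In this section $\sigma_l$, $\hat v_l$ and $\rho_j$ refer to that submatrix.

The symbol $o(1)$ denotes a quantity bounded by a deterministic null sequence on an event of probability tending to one, uniformly over spikes and windows. For matrices it refers to the operator norm. A function applied to $\Theta$ acts on its diagonal entries.

After multiplication by $\sqrt m$, the rows in the fold form the matrix
\[
 Y=U_1\Gamma\bar V^\top+Z,\qquad \Gamma=\sqrt{m/n}\,\Theta,
\]
where $U_1$ consists of $n_1$ rows of $U$ and $Z$ is standard Gaussian. Both are independent of $V$ and of the other rows of $W$.

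For real $x$, let $\vartheta(x)$ be the point $\theta\in[\theta_-,\theta_+]$ for which $\rho(\theta)$ is nearest to $x$. Put
\[
 \lambda(\theta)=\theta\sqrt{\frac{\cR(\theta)}c}=\sqrt{\frac{\cL(\theta)}{1-\cL(\theta)}},\qquad
 \Pi=\sum_{l\le r}\hat v_l\hat v_l^\top,\qquad
 \Psi=\sum_{l\le r}\frac{\hat v_l\hat v_l^\top}{\lambda(\vartheta(\sigma_l))}.
\]
The two expressions for $\lambda$ agree by \eqref{eq:overlaps}. By \eqref{eq:macro-right}, $\bar V^\top\Pi\bar V=\cR(\Theta)+o(1)$. The vectors we wish to find are the columns $q_1,\ldots,q_r$ of
\begin{equation}\label{eq:Q}
 Q:=\Pi\bar V(\bar V^\top\Pi\bar V)^{-1/2}=\Pi\bar V\cR(\Theta)^{-1/2}+o(1).
\end{equation}
They form an orthonormal basis of the range of $\Pi$.

\begin{lemma}[The target basis]\label{lem:basis}
We have $\Psi\bar V\Gamma=Q+o(1)$. On an enlarged probability space there are standard Gaussian matrices $G_1$, independent of $U_1$, and $G_2$, independent of $V$, such that
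\begin{align}
 YQ\,(1-\cL(\Theta))^{1/2}&=U_1\cL(\Theta)^{1/2}+G_1(1-\cL(\Theta))^{1/2}+o(\sqrt{n_1}),\label{eq:left-channel}\\
 \sqrt m\,Q&=V\cR(\Theta)^{1/2}+G_2(1-\cR(\Theta))^{1/2}+o(\sqrt m).\label{eq:right-channel}
\end{align}
\end{lemma}

\begin{proof}
Expand the Gram matrix of $\Psi\bar V\Gamma-\Pi\bar V\cR(\Theta)^{-1/2}$. By \eqref{eq:macro-right}, each of its four terms is, up to its sign, $\Id_r+o(1)$. This proves the first claim. Next, $\bar V^\top Q=\cR(\Theta)^{1/2}+o(1)$ and $r=o(n_1)$. Hence $YQ=U_1\lambda(\Theta)+ZQ+o(\sqrt{n_1})$, which is \eqref{eq:left-channel} with $G_1=ZQ$.

The projection of $Q$ onto the column space of $V$ is $\bar V\cR(\Theta)^{1/2}+o(1)$. The remainder $Q^\perp$ therefore has Gram matrix $1-\cR(\Theta)+o(1)$. Given $(U,V)$, the law of $W$ is invariant under right multiplication by orthogonal matrices fixing the columns of $V$. So the polar factor of $Q^\perp$ is a uniformly random frame in the orthogonal complement of those columns. We may realize it as the polar factor of the projection onto that complement of a standard Gaussian $m\times r$ matrix $G_2$, independent of $V$. Since $r=o(m)$, this polar factor is $G_2/\sqrt m+o(1)$. This proves \eqref{eq:right-channel}.
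\end{proof}

Set
\[
 \eta=n^{1/k-1/2-\eps/2},\qquad s=n^{2/k-\eps}.
\]
This $\eta$ is admissible in Theorem~\ref{thm:resolution}, and $r\eta+1=o(s)$. For an integer $a$, let the \emph{window} $\calV_a$ be the span of the $\hat v_l$, $l\le r$, with $\sigma_l\in[(a-1)\eta,(a+2)\eta)$. Let $\Pi_a$ be the projection onto it, and note that $\sum_a\dim\calV_a=3r$. By \eqref{eq:resolution} and \eqref{eq:Q},
\begin{equation}\label{eq:own-window}
 \Pi_{a(j)}q_j=q_j+o(1),\qquad a(j):=\lfloor\rho_j/\eta\rfloor.
\end{equation}
The algorithm retains the nonzero windows of dimension at most $s$. At most $3r/s$ windows are larger, and each integer $a$ equals $a(j)$ for at most $C(r\eta+1)$ indices $j$. Hence $\calV_{a(j)}$ is retained for all but $o(r)$ indices $j$.

\subsection{A cumulant tensor in each window}
For a retained window put
\[
 S_a=\sum_{j\le r}(\Pi_aq_j)^{\otimes k}.
\]
We regard tensors of order $k=2p$ on $\calV_a$ as matrices acting on $\calV_a^{\otimes p}$, a space of dimension at most $s^p=n^{1-p\eps}$. Arrange the rows of $Y$ into $\lfloor n_1/k\rfloor$ disjoint groups $(y_1,\ldots,y_k)$. For each group form
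\[
 \tilde y=\sum_{t=1}^ke^{2\pi\ii t/k}\,\Pi_a\Psi y_t.
\]
Let $\widehat S_a$ be the average over the groups of $\operatorname{Re}\tilde y^{\otimes k}/(k\chi_k)$.

\begin{lemma}[Cumulant estimate]\label{lem:tensor}
For all retained windows, $\norm{\widehat S_a-S_a}_\op=o(1)$.
\end{lemma}

\begin{proof}
Condition on $V$ and on the rows outside the fold. Then $\tilde y=B\xi$, where $B=\Pi_a\Psi[\bar V\Gamma,\Id_m]$ has bounded operator norm. The vector $\xi\in\mathbb C^{r+m}$ has independent subgaussian coordinates, and the law of each is invariant under multiplication by $e^{2\pi\ii/k}$. In particular $\E\xi_j^t=0$ for $0<t<k$. It follows that $\E\xi_j^k$ equals the $k$th cumulant of $\xi_j$, which is $k\chi_k$ for the first $r$ coordinates and zero for the Gaussian ones. Therefore
\[
 \E\widehat S_a=(\Pi_a\Psi\bar V\Gamma)^{\otimes k}\sum_{j\le r}e_j^{\otimes k}=S_a+o(1),
\]
by Lemma~\ref{lem:basis} and because $\sum_je_j^{\otimes k}$ is a matrix of norm one.

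Put $w=\tilde y^{\otimes p}$. By the same invariance, distinct monomials of degree $p$ in $\xi$ are orthogonal in $L^2$. Thus $\norm{\E ww^*}_\op\le C$. A summand is a multiple of $A=\operatorname{Re}(ww^\top)$, and
\[
 \norm A_\op\le\norm w^2,\qquad A^2\preceq2\norm w^2\operatorname{Re}(ww^*).
\]
The coordinates of $\tilde y$ in an orthonormal basis of $\calV_a$ are uniformly subgaussian. Hence $\norm w^2\le\beta:=(Cs\log n)^p$ outside an event of probability $n^{-10}$. Setting $A$ to zero on that event changes its mean by $o(1)$. For the truncated summands, the matrix Bernstein inequality~\cite[Theorem~6.1.1]{Tro} bounds the deviation of the average from its mean by
\[
 C\sqrt{\frac{\beta\log n}{n_1}}+C\frac{\beta\log n}{n_1}\longrightarrow0
\]
outside an event of probability $n^{-10}$. A union bound over the groups and the at most $3r$ windows finishes the proof.
\end{proof}

\subsection{Separating the directions}

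\begin{lemma}[Recovery of the target basis]\label{lem:recovery}
From the tensors $\widehat S_a$, a randomized polynomial-time procedure computes at most $r$ unit vectors, each lying in one window, with the following property. For all but $o(r)$ indices $j$, one of the vectors equals $\pm q_j+o(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.}
Fix a retained window $\calV=\calV_a$ and write $b_j=\Pi_aq_j$. Let $E$ be the spectral projection of $\widehat S_a$ onto the eigenvalues above $1/2$, and put $A=\widehat S_aE$. The matrix $S_a$ is positive semidefinite, with trace at most $\sum_j\norm{b_j}^2=\dim\calV$. By Lemma~\ref{lem:tensor}, $E$ has rank at most $3\dim\calV$, and so
\[
 \norm{A-S_aE}^2=o(\dim\calV).
\]

View $A$ as an element of $\calV\otimes\calV^{\otimes(p-1)}\otimes\calV^{\otimes p}$, the last factor being its input. For $i=1,2$ let $A_{(i)}$ be its flattening with rows indexed by the $i$th factor. Let $E_i$ be the spectral projection of $A_{(i)}A_{(i)}^\top$ onto the eigenvalues at most $4$. Every flattening of
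\[
 S_aE=\sum_jb_j\otimes b_j^{\otimes(p-1)}\otimes Eb_j^{\otimes p}
\]
has operator norm at most one, because each of the three families is the image of an orthonormal family under a contraction. Hence $\Id-E_i$ has rank $o(\dim\calV)$, and
\[
 \sum_j\Bigl(\norm{(\Id-E_1)b_j}^2+\norm{(\Id-E_2)b_j^{\otimes(p-1)}}^2\Bigr)=o(\dim\calV).
\]
Sum over the windows and use Markov's inequality. For all but $o(r)$ indices $j$, the window $\calV_{a(j)}$ is retained and the $j$th summand for that window is $o(1)$. Call these indices \emph{good}.

\emph{Step 2: random starts.}
For $g\in\calV^{\otimes p}$, reshape $Ag$ into a matrix with rows indexed by $\calV$, and put $G(g)=E_1(Ag)E_2$. If $g$ is standard Gaussian, then $\E GG^\top\preceq4\Id$ and $\E G^\top G\preceq4\Id$. The bound for matrix Gaussian series~\cite[Theorem~4.1.1]{Tro} gives $\E\norm{G(g)}_\op\le3\sqrt{\log n}$ for large $n$.

Let $j$ be good with $a(j)=a$. Put $z=b_j/\norm{b_j}$, so that $z=q_j+o(1)$ by \eqref{eq:own-window}, and put $e=z^{\otimes p}$. Then $\widehat S_ae=e+o(1)$. Hence $Ae=e+o(1)$ and
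\[
 G(e)=z\bigl(z^{\otimes(p-1)}\bigr)^\top+o(1).
\]
Write $g=g_1e+g^\perp$ with $g^\perp$ orthogonal to $e$. By Jensen's and Markov's inequalities, $\norm{G(g^\perp)}_\op\le6\sqrt{\log n}$ with probability at least $1/2$. Independently, $g_1\ge70\sqrt{\log n}$ with probability at least $n^{-C_0}$, for an absolute constant $C_0$. On both events, $G(g)/g_1$ is within $1/10$ of $z(z^{\otimes(p-1)})^\top$. Its top left singular vector then makes an angle $\alpha$ with the line through $q_j$ such that $\sin\alpha\le1/9+o(1)$.

The procedure draws $\lceil n^{C_0+1}\rceil$ independent copies of $g$ in each retained window, and uses the top left singular vectors of the matrices $G(g)$ as starting points. With probability tending to one, every good index has a start in its own window with $\sin\alpha\le1/4$.

\emph{Step 3: refinement.}
From each start, apply $\lceil\log n\rceil$ times the map that contracts $\widehat S_a$ with $x^{\otimes(k-1)}$ and normalizes the result. Discard a start if the contraction vanishes. For a unit vector $x\in\calV$, Lemma~\ref{lem:tensor} shows that the contraction is
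\[
 \Pi_a\sum_i\ip{q_i}x^{k-1}q_i+o(1).
\]
Suppose $a(j)=a$ and $x$ makes an angle $\alpha$ with the line through $q_j$, where $\sin\alpha\le1/4$. Then the contraction is $\pm(\cos\alpha)^{k-1}q_j$ plus a vector of norm at most $(\sin\alpha)^{k-1}+o(1)$. The next angle therefore satisfies
\[
 \sin\alpha'\le(\tan\alpha)^{k-1}+o(1)\le\tfrac12\sin\alpha+o(1).
\]
Thus every good index produces a candidate equal to $\pm q_j+o(1)$.

\emph{Step 4: selection.}
Give a candidate $x$ from the window $\calV_a$ the score
\[
 \ip{\widehat S_a}{x^{\otimes k}}=\sum_i\ip{q_i}x^k+o(1)\le\max_i\ip{q_i}x^2+o(1).
\]
Discard the candidates with score below $0.99$. Each remaining one belongs to a unique index $i$, in the sense that $\ip{q_i}x^2\ge0.98$. Two of them have inner product exceeding $1/2$ in absolute value exactly when they belong to the same index. Go through the candidates from all windows in decreasing order of score, and keep one unless it has such an inner product with a candidate already kept. Stop if $r$ have been kept. This selects a highest-scoring candidate for each index that has one. For a good index the selected score is $1-o(1)$, so the selected vector is $\pm q_j+o(1)$.

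All the tensors have at most $n^2$ entries, so the procedure runs in polynomial time.
\end{proof}

\subsection{Proof of the algorithmic theorem}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
For each vector $x\in\calV_a$ returned by Lemma~\ref{lem:recovery}, put $\hat\theta=\vartheta(a\eta)$ and form the two columns
\[
 \mathsf m_{\cL(\hat\theta)}\Bigl(\sqrt{1-\cL(\hat\theta)}\;Yx\Bigr)\in\R^{n_1},
 \qquad
 \mathsf m_{\cR(\hat\theta)}\bigl(\sqrt m\,x\bigr)\in\R^m,
\]
where the functions act entrywise. Collect them into $\widehat U$ and $\widehat V$, and the numbers $\hat\theta$ into a diagonal matrix $\widehat\Theta$. Let $\widetilde V$ be obtained from $\widehat V$ by capping its singular values at $2\sqrt m$. The estimate for the rows of $P$ in the fold is
\[
 \widehat P_1=\widehat U\widehat\Theta\widetilde V^\top/\sqrt{nm}.
\]

The functions $\mathsf m_\kappa$ are odd. The estimate is therefore unchanged if we permute the vectors $x$, change their signs, or add zero columns. We may assume that there are $r$ columns and that $x_j=q_j+o(1)$ for all but $o(r)$ indices $j$. For such an index, \eqref{eq:resolution} forces the interval defining the window of $x_j$ to meet $[\rho_j-\eta,\rho_j+\eta]$. Hence $\hat\theta_j=\theta_j+o(1)$.

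We compare with the matrices
\begin{align*}
 U^\circ_{ij}&=\mathsf m_{\cL(\theta_j)}\Bigl(\sqrt{\cL(\theta_j)}\,(U_1)_{ij}+\sqrt{1-\cL(\theta_j)}\,(G_1)_{ij}\Bigr),\\
 V^\circ_{ij}&=\mathsf m_{\cR(\theta_j)}\Bigl(\sqrt{\cR(\theta_j)}\,V_{ij}+\sqrt{1-\cR(\theta_j)}\,(G_2)_{ij}\Bigr).
\end{align*}
The pairs $((U_1)_{ij},U^\circ_{ij})$ are independent, centered and bounded, and
\[
 \E\,(U_1)_{ij}U^\circ_{ij}=\E\,(U^\circ_{ij})^2=\Phi(\cL(\theta_j)).
\]
Since $r=o(n_1)$, the covariance estimates in~\cite[Chapter~4]{Ver} show that $U_1^\top U_1/n_1=\Id_r+o(1)$, and that $U_1^\top U^\circ/n_1$ and $U^{\circ\top}U^\circ/n_1$ both equal $\Phi(\cL(\Theta))+o(1)$. The same holds on the right with $m$ and $\cR$. Expanding the square,
\begin{equation}\label{eq:ideal}
 \frac{\norm{U^\circ\Theta V^{\circ\top}-U_1\Theta V^\top}^2}{n_1m}
 =\sum_j\theta_j^2\bigl[1-\Phi(\cL(\theta_j))\Phi(\cR(\theta_j))\bigr]+o(r).
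\end{equation}

Because $\nu$ has bounded support, differentiating the posterior mean gives
\[
 |\mathsf m_\kappa(x)|+|\partial_x\mathsf m_\kappa(x)|\le C,\qquad
 |\partial_\kappa\mathsf m_\kappa(x)|\le C(1+|x|),
\]
for $\kappa$ in compact subsets of $(0,1)$. The vectors $x_j-q_j$ lie in the range of $\Pi$, and $\norm{Y\Pi}_\op=\norm{YQ}_\op\le C\sqrt{n_1}$ by \eqref{eq:left-channel}. Use the derivative bounds and Lemma~\ref{lem:basis} on the accurate columns, and boundedness on the other $o(r)$. This gives
\[
 \norm{\widehat U\widehat\Theta-U^\circ\Theta}^2=o(n_1r),\qquad
 \norm{\widehat V-V^\circ}^2=o(mr).
\]
Capping singular values is the Euclidean projection onto a convex set, and this set contains $V^\circ$ with probability tending to one. So the second bound also holds for $\widetilde V$. Since $\norm{\widetilde V}_\op\le2\sqrt m$ and $\norm{U^\circ}_\op\le2\sqrt{n_1}$, the identity
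\[
 \widehat U\widehat\Theta\widetilde V^\top-U^\circ\Theta V^{\circ\top}
 =(\widehat U\widehat\Theta-U^\circ\Theta)\widetilde V^\top+U^\circ\Theta(\widetilde V-V^\circ)^\top
\]
shows that its left side has squared norm $o(n_1mr)$. Thus \eqref{eq:ideal} holds with $\widehat U\widehat\Theta\widetilde V^\top$ in place of $U^\circ\Theta V^{\circ\top}$.

The bound $\norm{\widehat U\widehat\Theta\widetilde V^\top}^2\le Cn_1mr$ holds deterministically, and $\norm{U_1\Theta V^\top}^2\le C\omega^2n_1mr$. We may therefore take expectations. The mean squared error on the fold is $n_1/n$ times the right side of \eqref{eq:ideal}. Folds of equal size have equal expected errors, and there are at most two sizes. Summing over the folds proves the theorem.
\end{proof}

\section{The size of the gap and explicit examples}\label{sec:examples}

\begin{proof}[Proof of Corollary~\ref{cor:separation}]
The minimal mean squared error for estimating $u$ from $y=\sqrt\kappa\,u+\sqrt{1-\kappa}\,g$ is $1-\Phi(\kappa)$. The linear estimator $\sqrt\kappa\,y$ has error $1-\kappa$. Hence $\Phi(\kappa)\ge\kappa$, with equality only if $\mathsf m_\kappa(x)=\sqrt\kappa\,x$. If $f$ is the density of $y$, then $\sqrt\kappa\,\mathsf m_\kappa(x)=x+(1-\kappa)f'(x)/f(x)$. Equality would force $f'(x)=-xf(x)$, so that $y$, and hence $u$, would be Gaussian. Therefore $\Phi(\kappa)>\kappa$ on $(0,1)$, and $\Ralg<\Rshr$. Apply Theorems~\ref{thm:low-degree} and~\ref{thm:algorithm}.
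\end{proof}

For $0<\alpha\le1$, let $\nu_\alpha$ put mass $\alpha/2$ at each of $\pm\alpha^{-1/2}$ and the remaining mass at zero. Its fourth cumulant is $1/\alpha-3$. When $c=1$, \eqref{eq:overlaps} gives $\cL=\cR=1-\theta^{-2}$.

\begin{proof}[Proof of Corollary~\ref{cor:maximal}]
Choose $1<\theta_-<\theta_+$ with $(1-\theta_+^{-2})^2\le\gamma$, so that $\Rshr\ge1-\gamma$. Take $\nu=\nu_\alpha$ with $\alpha<1/3$, so that $k=4$. Theorem~\ref{thm:low-degree} applies with $\eps=1/5$, and Theorem~\ref{thm:algorithm} with $\eps=1/25$. Rounding $y/\sqrt\kappa$ to the nearest support point returns $u$ unless $|g|\ge\frac12\sqrt{\kappa/\alpha}$. Hence
\[
 1-\Phi(\kappa)\le\frac8\alpha\,e^{-\kappa/(8\alpha)}.
\]
This tends to zero as $\alpha\to0$, uniformly for $\kappa\ge1-\theta_-^{-2}$. A sufficiently small fixed $\alpha$ gives $\Ralg\le\gamma$.
\end{proof}

\begin{example}[Sign factors]
Take $c=1$, $\nu=\nu_1$, equally spaced strengths in $[\theta_-,\theta_+]\subset(1,\infty)$, and $n^{1/2+\eps}\le r\le n^{3/4-\eps}$. The sign estimator gives $1-\Phi(1-\theta^{-2})\le2e^{-(\theta^2-1)/2}$. Therefore
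\[
 \lim\Risk_{\le n^{\eps/20}}\ge\theta_+^{-2},
 \qquad
 \lim\Risk(\widehat P)\le4e^{-(\theta_-^2-1)/2}.
\]
If $\theta_+=2\theta_-$ and the signal is made stronger, the low-degree error decays polynomially in the strength, while the error of the algorithm decays exponentially.
\end{example}

\begin{example}[A separation without the tensor step]
The law $\nu_{1/3}$ has the same first five moments as a Gaussian, and its sixth moment is $9$. Thus $k=6$. Under Assumptions~\ref{ass:model} and~\ref{ass:spread}, let $n^{1/3+\eps}\le r\le n^{1/2-\eps}$, and apply Theorem~\ref{thm:resolution} with $\eta=n^{-1/2}(\log n)^3=o(1/r)$. The intervals $[\rho_j-\eta,\rho_j+\eta]$ are disjoint, and by \eqref{eq:resolution} and \eqref{eq:macro-right} each contains an outlier. Each therefore contains exactly one, and $\hat v_j=\pm q_j+o(1)$. In the proof of Theorem~\ref{thm:algorithm} we can then take $x_j=\hat v_j$ and $\hat\theta_j=\vartheta(\sigma_j)$. In this range, singular-value decompositions followed by entrywise cleaning already beat every polynomial of degree $n^{\eps/20}$.
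\end{example}

\appendix

\section{Cumulants of a Haar orthogonal matrix}\label{app:haar}

If the columns of an orthogonal matrix were independent, each joint cumulant of sums over the columns would be $s$ times a one-column cumulant. The next lemma shows that orthogonality does not change this order of magnitude.

\begin{lemma}[Cumulant tensors]\label{lem:haar}
Let $O$ be Haar distributed on $\mathrm O(s)$, with columns $o_j$. Let $p_0,\ldots,p_q\ge1$ have sum $L\le s/4$. The joint cumulant tensor $\calC\in(\R^s)^{\otimes L}$ of $\sum_jo_j^{\otimes p_0},\ldots,\sum_jo_j^{\otimes p_q}$ satisfies
\[
 \norm\calC\le s^{1-L/4}\bigl(10L^{9/4}\bigr)^L.
\]
\end{lemma}

\begin{proof}
Put $x_{ij}=\sqrt s\,O_{ij}$. For a word $I=(i_1,\ldots,i_p)$ in $\{1,\ldots,s\}$, let $\Sigma_I=\sum_jx_{i_1j}\cdots x_{i_pj}$, with $\Sigma_\emptyset=s$. The entries of $\calC$ are $s^{-L/2}\cum(\Sigma_{I_0},\ldots,\Sigma_{I_q})$. Changing the sign of a row of $O$ shows that such a cumulant vanishes unless every letter occurs an even number of times. Hence $\calC$ has at most $(Ls)^{L/2}$ nonzero entries.

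Let $\gamma_L$ be the largest value of $s^{-1}|\cum(\Sigma_{I_0},\ldots,\Sigma_{I_q})|$ over all $q\ge0$ and all words of total length $L$. Then $\gamma_0=1$, and $\gamma_L=0$ for odd $L$. It suffices to prove
\begin{equation}\label{eq:gamma}
 \gamma_L\le10^{L-1}(L!)^2\qquad(2\le L\le s/4).
\end{equation}

The rotation of columns $j$ and $j'$ is generated by $\ell_{jj'}=\sum_i(x_{ij}\partial_{ij'}-x_{ij'}\partial_{ij})$. Since $\sum_jx_{ij}x_{i'j}=s\delta_{ii'}$ on the group,
\[
 \calL:=\frac1s\sum_{j<j'}\ell_{jj'}^2
 =\sum_{i,j}\partial_{ij}^2-\frac1s\sum_{i,i',j,j'}x_{ij'}x_{i'j}\partial_{ij}\partial_{i'j'}-\frac{s-1}s\sum_{i,j}x_{ij}\partial_{ij}.
\]
Put $B(f,g)=\frac12[\calL(fg)-f\calL g-g\calL f]$. For words $I$ and $I'$, with $I$ of length $p$, direct differentiation gives
\begin{align*}
 \calL\Sigma_I&=-\frac{p(s+p-2)}s\,\Sigma_I+\sum_{t\ne t'}\mathbf 1_{\{i_t=i_{t'}\}}\Sigma_{I\setminus\{t,t'\}},\\
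 B(\Sigma_I,\Sigma_{I'})&=\sum_{t,t'}\Bigl(\mathbf 1_{\{i_t=i'_{t'}\}}\Sigma_{(I\setminus t)(I'\setminus t')}-\frac1s\,\Sigma_{\tilde I}\Sigma_{\tilde I'}\Bigr).
\end{align*}
Here $t,t'$ run over positions, $\setminus$ deletes positions, and $\tilde I,\tilde I'$ are obtained from $I,I'$ by exchanging the letters at $t$ and $t'$.

Haar invariance gives $\E\calL e^f=0$, that is, $\E[(\calL f+B(f,f))e^f]=0$. Take $f=\sum_\alpha z_\alpha\Sigma_{I_\alpha}$, divide by $\E e^f$, and extract the coefficient of $z_0\cdots z_q$. This yields
\begin{equation}\label{eq:recursion}
 \sum_\alpha\cum(\calL\Sigma_{I_\alpha},\text{rest})
 +\sum_{\alpha\ne\beta}\cum\bigl(B(\Sigma_{I_\alpha},\Sigma_{I_\beta}),\text{rest}\bigr)=0,
\end{equation}
where ``rest'' lists the other word sums. Products are expanded by the rule
\[
 \cum(fg,\text{rest})=\cum(f,g,\text{rest})+\sum_{S\subset\text{rest}}\cum(f,S)\cum(g,\text{rest}\setminus S).
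\]

Let $L\ge2$ be even. We may assume that no word is empty, since otherwise the cumulant vanishes. In \eqref{eq:recursion}, the first term of $\calL\Sigma_I$ reproduces the original cumulant, with total coefficient at most $-L/2$. The other terms are indexed by at most $L^2$ ordered pairs of positions. In the product rule, at most $\binom Ll$ subsets $S$ give the first factor total length $l$, and $1\le l\le L-1$. Therefore
\[
 \frac L2\gamma_L\le L^2\Bigl(\gamma_{L-2}+\frac{\gamma_L}s+\sum_{l=1}^{L-1}\binom Ll\gamma_l\gamma_{L-l}\Bigr).
\]
Since $s\ge4L$, the middle term can be absorbed on the left:
\[
 \gamma_L\le4L\gamma_{L-2}+4L\sum_{\substack{2\le l\le L-2\\l\text{ even}}}\binom Ll\gamma_l\gamma_{L-l}.
\]
Thus $\gamma_2\le8$. For $L\ge4$, assume \eqref{eq:gamma} at smaller lengths. The first term is then at most $2\cdot10^{L-2}(L!)^2$. The second is at most
\[
 4L\cdot10^{L-2}(L!)^2\sum_{\substack{2\le l\le L-2\\l\text{ even}}}\binom Ll^{-1}
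 \le\frac{4L}{L-1}\,10^{L-2}(L!)^2\le8\cdot10^{L-2}(L!)^2.
\]
This proves \eqref{eq:gamma}.
\end{proof}

\end{document}
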